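# A Memory Alternative for Analytic Neuron Models with Generic Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper classifies the exact memory of neuron models whose finite-dimensional state follows real-analytic differential equations, with one equation and one step size for each of finitely many input symbols. If the Lie algebra of the equations is nilpotent, the model only counts short subsequences of its input, and retains O(log N) bits of N steps. Otherwise there are two input words such that, for almost all step sizes and initial states, the state determines every message written with them. No contraction is assumed, and the weights are arbitrary. The same alternative holds for clocked models with affine input and generic input levels. The hystery unit with nonzero displacement is shown to have full memory from rest for almost all pairs of rising and falling step sizes.

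## Introduction

A neuron with internal dynamics responds differently to the same stimuli presented in different orders. Tom and Tenorio [1] built a model of short term memory on this effect, the hystery unit, and conjectured that its present output determines all of its past input steps. They attributed this to the fact that a rise followed by a fall differs from a fall followed by a rise.

Sensitivity to order cannot be the whole explanation. A unit that counts rises, falls, and pairs in which a rise precedes a fall is sensitive to order, yet it reaches only polynomially many states. The question behind the conjecture is therefore which dynamics give full memory, and what lies between counting and full memory. It is shown here that, for analytic models with generic step sizes and initial state, nothing lies between them once the input may be coded with two words.

Networks can be designed to store their input in a Cantor set [2], and transformers are injective for almost all weights [3]. Those results choose or perturb the weights, whereas here the equations are fixed and arbitrary. The passage from "not identically equal" to "almost never equal" is standard, and is used in [3] and [4].

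The closest mathematical results are alternatives of Tits type. They are known for linear groups [5], solvable groups [6], linear semigroups [7], and groups generated by root subgroups acting on toric varieties [8]. In that language, Theorem 1 says that generic time-step maps of analytic vector fields generate a semigroup with a free subsemigroup of rank two, unless their Lie algebra is nilpotent. The Lie algebra may be infinite-dimensional, the flows need not be algebraic, and time may not be reversed. A related Engel theorem is proved in [9] for Lie algebras all of whose elements are locally nilpotent derivations. In the difficult case below, only the generators have such a property.

The next sections describe two models and several measures of memory, and state three theorems. The difficult case is proved first. Later sections show that coding is sometimes necessary, examine equal step sizes, and return to the hystery unit.

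## Model 1: The Stepped Unit

The state $z$ lies in a connected real-analytic manifold $M$ of finite dimension, such as a connected open subset of $\mathbb R^n$. It may describe one neuron or a network. The input symbols are $1,\dots,m$. Symbol $i$ drives the state along $\dot z=X_i(z)$ for a duration $a_i>0$, its *step size*. Each $X_i$ is real analytic, and its flow $\phi_i^s$ is assumed to exist for all $s\ge0$. A word $w=w_1\cdots w_N$ acts by

$$\Phi_w=\phi_{w_N}^{a_{w_N}}\circ\cdots\circ\phi_{w_1}^{a_{w_1}}. \tag{1}$$

The differential equation models of [1] have this form. Their state is $(x,y)$, the accumulated input and the output, and

$$X_+=\big(1,\ (1-y)S(x)\big),\qquad X_-=\big(-1,\ -(1+y)S(-x)\big). \tag{2}$$

The hystery unit has the gate $S(x)=1+\tanh(x-H_c)$.

## Model 2: The Clocked Unit

Here the symbols share one duration $a$, and differ in the input level:

$$\dot z=f(z)+u\,g(z). \tag{3}$$

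The fields $f,g$ are real analytic on $M$. Solutions are assumed to exist for all positive time for each constant $u$ in an open interval $U$. Symbols 1 and 2 apply levels $u_1,u_2\in U$. Continuous-time sigmoidal networks driven by an injected current are examples.

## Measures of Memory

Let $G(N)$ be the number of states reached from a given initial state by words of length at most $N$. Then $\log_2G(N)$ is the number of bits retained. All states are compared exactly.

Let $\binom wv$ be the number of occurrences of $v$ as a subsequence of $w$. A unit *only counts* if, for some $c$, the map $\Phi_w$ is determined by the numbers $\binom wv$ with $|v|\le c$. In that case $G(N)\le(N+1)^C$, where $C=\sum_{k\le c}km^k$.

A *code* is a pair of words $(A,B)$. A binary message is sent by replacing each 0 with $A$ and each 1 with $B$. A unit has *full memory on the code* if distinct messages, of equal or different lengths, lead to distinct states. Then $G(N)$ grows exponentially. When the states lie in $\mathbb R^n$, almost every weighted sum of the state variables also separates all messages, because there are only countably many pairs.

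Two analytic maps on a connected manifold agree everywhere or only on a null set. To prove full memory for almost all values of some parameters, it therefore suffices to show that no two messages give identically equal states. Since $\Phi_w$ is analytic up to and including zero step sizes, such an identity may be tested there as well.

The deciding quantity is algebraic. A *bracket* is one of the $X_i$, or the Lie bracket of two brackets. Its *length* is the number of generators in the expression. The real span $L$ of the brackets is the Lie algebra of the unit. It is *nilpotent* if all sufficiently long brackets vanish.

Write $(\operatorname{ad}X)Y=[X,Y]$, and write $\psi^*Y=(D\psi)^{-1}\,Y\circ\psi$ for the pullback. If $\phi^s$ is the flow of $X$, then

$$\frac{d}{ds}(\phi^s)^*Y=(\phi^s)^*[X,Y]. \tag{4}$$

Call $E\in L$ *locally nilpotent* if each element of $L$ is killed by some power of $\operatorname{ad}E$. By the Leibniz rule, this need only be checked on the generators. By Equation 4, pullback along the flow of such an $E$ acts on $L$ as the automorphism $\exp(s\operatorname{ad}E)$. Its value on each element is a polynomial in $s$.

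## The Memory Alternative

**Theorem 1:** *Every stepped unit satisfies one of the following.*

*(a) $L$ is nilpotent. The unit only counts, for all step sizes and initial states, and it has full memory on no code.*

*(b) $L$ is not nilpotent. There is a code on which the unit has full memory for almost every $(a_1,\dots,a_m,z)$. If $(\operatorname{ad}X_i)^lX_j\neq0$ for every $l$, the single symbols $i,j$ form such a code.*

**Theorem 2:** *Suppose that $L$ is not nilpotent, but that $(\operatorname{ad}X_i)^dX_j=0$ for some $d$ and all $i,j$. Then there is a code on which the stepped unit, with all step sizes equal to $a$, has full memory for almost every $(a,z)$.*

**Theorem 3:** *If $f$ and $g$ generate a nilpotent Lie algebra, the clocked unit only counts. Otherwise there is a code on which it has full memory for almost every $(a,u_1,u_2,z)$.*

## Proof of Theorem 2

There are four parts. The first is a lemma on locally nilpotent generators. The second replaces the analytic fields with rational ones. The third finds a prime $p$ modulo which some bracket is not ad-nilpotent. The fourth builds the code, using the fact that $p$ repetitions of a symbol act as a first-order perturbation modulo $p^2$.

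### Locally nilpotent generators

By hypothesis, each $X_i$ is locally nilpotent.

**Lemma 1:** *Let a real Lie algebra $\mathfrak h$ be generated by finitely many locally nilpotent elements. Then $\mathfrak h$ is spanned by locally nilpotent elements. If it is solvable, it is nilpotent.*

*Proof.* The span of the locally nilpotent elements is invariant under all automorphisms. In particular it is invariant under $\exp(s\operatorname{ad}X)$ for each generator $X$. Taking the coefficient of $s$ shows that it is invariant under $\operatorname{ad}X$. It contains the generators, so it is all of $\mathfrak h$.

For the second claim, use induction on the derived length. Let $I$ be the last nonzero term of the derived series, an abelian ideal. The quotient $\mathfrak h/I$ is nilpotent and finitely generated, hence finite-dimensional. Choose locally nilpotent $E_1,\dots,E_k$ whose images form a basis of it.

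Write each generator and each $[E_\alpha,E_\beta]$ as a linear combination of the $E$'s plus a remainder in $I$. Let $V$ be the span of these finitely many remainders, and let $I_0$ be the $\mathfrak h/I$-submodule of $I$ that they generate. The Poincaré–Birkhoff–Witt theorem gives

$$I_0=\mathbb R[\operatorname{ad}E_1]\cdots\mathbb R[\operatorname{ad}E_k]\,V,$$

which is finite-dimensional by local nilpotence. The space $\operatorname{span}(E_\alpha)+I_0$ is a subalgebra containing the generators. Thus $\mathfrak h$ is finite-dimensional.

By Lie's theorem, the adjoint operators are simultaneously triangular over $\mathbb C$. Those of the generators are nilpotent, so they are strictly triangular. Hence all long brackets vanish. ∎

### A rational model

Choose one nonzero bracket of each length, and a point $z$ at which none of them vanishes. Such a point exists because each zero set is null. Let $L(z)=\{Y(z):Y\in L\}$ and $r=\dim L(z)$.

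By Lemma 1, there are locally nilpotent $E_1,\dots,E_r\in L$ whose values at $z$ form a basis of $L(z)$. For small $t\in\mathbb R^r$, let $\Psi_t$ be the local map that follows $E_1$ for time $t_1$, then $E_2$ for time $t_2$, and so on. Put $\psi(t)=\Psi_t(z)$. The chain rule gives, for $Y\in L$,

$$\partial_k\psi(t)=D\Psi_t(z)\,v_k(t),\qquad Y(\psi(t))=D\Psi_t(z)\,v_Y(t), \tag{5}$$

where

$$v_k(t)=\big(e^{t_1\operatorname{ad}E_1}\cdots e^{t_k\operatorname{ad}E_k}E_k\big)(z),\qquad v_Y(t)=\big(e^{t_1\operatorname{ad}E_1}\cdots e^{t_r\operatorname{ad}E_r}Y\big)(z).$$

These are polynomials in $t$ with values in $L(z)$. Let $J(t)$ be the determinant of $v_1(t),\dots,v_r(t)$ in the chosen basis, so that $J(0)=1$. By Cramer's rule, $v_Y=\sum_kc_kv_k$, where each $Jc_k$ is a polynomial. Define

$$\rho(Y)=\sum_kc_k(t)\,\partial_k. \tag{6}$$

By Equation 5, $\psi$ is an immersion near 0 and carries $\rho(Y)$ to $Y$. So $\rho$ is a Lie algebra homomorphism from $L$ to the rational vector fields in $r$ variables.

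If $Y(z)\ne0$, then $\rho(Y)\ne0$. By the choice of $z$, the algebra $\rho(L)$ is not nilpotent. By Lemma 1, it is not solvable.

### Choice of a prime

Let $\mathcal L\subset L$ be the span of the brackets over $\mathbb Z[1/d!]$.

**Lemma 2:** *There are a prime $p>d$ and a bracket $Z$ such that $\operatorname{ad}Z$ is not nilpotent on $\bar{\mathcal L}=\mathcal L/p\mathcal L$.*

*Proof.* Let $R\subset\mathbb R$ be the ring generated by $1/d!$ and the coefficients of $J$ and of the $J\rho(X_i)$. Every field in $\rho(\mathcal L)$ has components in $R[t,1/J]$.

Since $\rho(L)$ is not solvable, the $r$-th derived ring of $\rho(\mathcal L)$ contains a nonzero field. Clear its denominators with a power of $J$, and let $\lambda\in R$ be a nonzero coefficient of the result. The ring $R[1/\lambda]$ is finitely generated, so its quotient by a maximal ideal is a finite field. The characteristic $p$ of that field exceeds $d$. Let $\mathbb K$ be its algebraic closure.

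Reduction of coefficients gives a homomorphism from $\bar{\mathcal L}$ to the vector fields with components in $\mathbb K[t,1/\bar J]$. Here $\bar J\ne0$, because $J(0)=1$. Let $\mathfrak g$ be the $\mathbb K$-span of the image. Since $\lambda$ survives the reduction, the $r$-th derived algebra satisfies

$$\mathfrak g^{(r)}\neq0. \tag{7}$$

Suppose that every bracket is ad-nilpotent on $\bar{\mathcal L}$. All rational vector fields annihilate $F=\mathbb K(t_1^p,\dots,t_r^p)$. They therefore form a Lie algebra over $F$, of finite dimension $rp^r$.

Jacobson's theorem [11, Chapter II, §2] states that if a set of nilpotent operators on a finite-dimensional space, over any field, is closed under commutators, then all sufficiently long products of its members vanish. Apply it to the adjoint operators of the brackets on $F\mathfrak g$. It follows that $\mathfrak g$ is nilpotent.

Fix $\tau\in\mathbb K^r$ with $\bar J(\tau)\ne0$. For a subalgebra $\mathfrak n\subset\mathfrak g$, let $\mathfrak n_\tau$ be the subalgebra of fields vanishing at $\tau$. If $[\mathfrak n,\mathfrak n](\tau)=\mathfrak n(\tau)$, then $\mathfrak n=\mathfrak n_\tau+[\mathfrak n,\mathfrak n]$. Substituting this equation into itself repeatedly and using nilpotence gives $\mathfrak n=\mathfrak n_\tau$, that is, $\mathfrak n(\tau)=0$.

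Thus $\dim\mathfrak g^{(k)}(\tau)$ starts at no more than $r$ and decreases strictly with $k$ until it is zero. So $\mathfrak g^{(r)}$ vanishes at every such $\tau$, which contradicts Equation 7. ∎

### Construction of the code

Treat $a$ as an indeterminate, and put

$$T_i=\exp(a\operatorname{ad}X_i),\qquad T_w=T_{w_1}\cdots T_{w_N}.$$

The operator $T_w$ is pullback by $\Phi_w$. If $\Phi_w=\Phi_{w'}$ identically in $(a,z)$, then $T_w=T_{w'}$. It is therefore enough to find a code whose messages have distinct operators.

The automorphisms $T_i^{\pm1}$ send each generator into $\mathcal L[a]$, since only denominators $k!$ with $k<d$ occur. They therefore preserve $\mathcal L[a]$. Comparing coefficients shows that every $(\operatorname{ad}X_i)^k/k!$ preserves $\mathcal L$. Hence, on $\mathcal L[a]$,

$$T_i^p=\exp(pa\operatorname{ad}X_i)\equiv1+pa\operatorname{ad}X_i\pmod{p^2}. \tag{8}$$

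Use a bar for the action on $\bar{\mathcal L}[a]$. Since $\bar T_i^p=1$, the operators $\bar T_w$ form a group, although no step is ever reversed.

The group commutator of $1+a^kP+O(a^{k+1})$ and $1+a^lQ+O(a^{l+1})$ is $1+a^{k+l}[P,Q]+O(a^{k+l+1})$. By induction on the length $k$ of the bracket $Z$ in Lemma 2, there is a word $A$ such that $T=T_A$ satisfies

$$\bar T=1+a^k\operatorname{ad}Z+O(a^{k+1}). \tag{9}$$

*Claim: there is a symbol $j$ such that $P(\bar T)X_j$ is noncentral in $\bar{\mathcal L}[a]$ for every nonzero $P\in\mathbb F_p[\theta]$.*

The proof uses the passage from finite order to ad-nilpotence that is familiar from the Burnside problem [10]. For each $j$, the polynomials $P$ for which $P(\bar T)X_j$ is central form an ideal. Suppose that all these ideals are nonzero. Factors of $\theta$ can be removed, since $\bar T$ is an automorphism. Their intersection then contains a polynomial with nonzero constant term, and hence some $\theta^N-1$ with $N\ge1$.

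So $\bar T^N$ changes each generator by a central element, and therefore fixes every bracket of length at least two. Write $N=qN_0$, where $q$ is a power of $p$ and $p\nmid N_0$. By Equation 9,

$$\bar T^N-1=(\bar T^{N_0}-1)^q=N_0^q\,a^{kq}(\operatorname{ad}Z)^q+O(a^{kq+1}).$$

Thus $(\operatorname{ad}Z)^q$ kills every bracket of length at least two, and $(\operatorname{ad}Z)^{q+1}=0$ on $\bar{\mathcal L}$. This contradicts Lemma 2 and proves the claim.

Let $B$ consist of $p$ copies of the symbol $j$ followed by $A$. For a message $\epsilon_1\cdots\epsilon_N$, put $P_\epsilon(\theta)=\sum_l\epsilon_l\theta^{l-1}$. By Equation 8 and the identity $T(\operatorname{ad}Y)T^{-1}=\operatorname{ad}(TY)$, the operator of the message is

$$\prod_{l=1}^N\big(T_j^{p\epsilon_l}T\big)\equiv\Big[1+pa\operatorname{ad}\big(P_\epsilon(T)X_j\big)\Big]T^N\pmod{p^2}. \tag{10}$$

Suppose that messages $\epsilon,\epsilon'$ of lengths $N,N'$ have the same operator. Reducing modulo $p$ gives $\bar T^N=\bar T^{N'}$, so $N=N'$ by the claim.

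Now cancel $T^N$ in Equation 10. The factor $p$ can be divided out because $\mathcal L$ has no torsion, and the factor $a$ because it is an indeterminate. It follows that $(P_\epsilon-P_{\epsilon'})(\bar T)X_j$ is central. By the claim, $P_\epsilon-P_{\epsilon'}$ vanishes modulo $p$. Its coefficients are $0$ or $\pm1$, so $\epsilon=\epsilon'$. Theorem 2 is proved. ∎

## Proof of Theorem 1

The nilpotent case is treated first, by the classical expansion of Chen [12]. A perturbation argument then covers the units to which Theorem 2 does not apply.

Suppose that all brackets longer than $c$ vanish. In noncommuting variables $x_i$, with $\xi_i=e^{x_i}-1$,

$$\mathcal E_w=e^{x_{w_1}}\cdots e^{x_{w_N}}=\sum_v\binom wv\,\xi_{v_1}\cdots\xi_{v_{|v|}}. \tag{11}$$

The counts with $|v|\le c$ determine $\mathcal E_w$, and hence $\log\mathcal E_w$, through degree $c$. The logarithm is a Lie series, so substituting $a_iX_i$ for $x_i$ kills its terms of higher degree.

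After this substitution, $\mathcal E_w$ applied to an analytic function $\varphi$ is the Taylor series of $\varphi\circ\Phi_w$ in the step sizes. By analyticity, the counts determine $\Phi_w$. The resulting polynomial bound on $G(N)$ excludes full memory on any code. This proves (a).

For (b), the following fact will be used. If $K$ is a vector-valued analytic function on $[0,\infty)$ that is not a polynomial, then

$$\sum_{k=0}^n\mu_kK(ka)\equiv0\quad\Longrightarrow\quad\mu_1=\cdots=\mu_n=0. \tag{12}$$

Indeed, differentiating $l$ times at $a=0$ gives $\big(\sum_k\mu_kk^l\big)K^{(l)}(0)=0$. If some $\mu_k$ with $k\ge1$ were nonzero, the largest such $k$ would dominate the sum for all large $l$. Then $K$ would be a polynomial.

**Lemma 3:** *Let $i\ne j$, and let $X_i(z)$ and $X_j(z)$ be nonzero. Suppose that*

$$K(s)=\big((\phi_i^s)^*X_j\big)(z) \tag{13}$$

*is not a polynomial. Then distinct words in $i,j$ give distinct functions $(a_i,a_j)\mapsto\Phi_w(z)$.*

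*Proof.* Let $w$ contain the symbol $i$ exactly $n$ times. Let $\nu_k$ be the number of symbols $j$ preceded by exactly $k$ symbols $i$. These numbers determine $w$. At $a_i=a$ and $a_j=0$,

$$\Phi_w(z)=\phi_i^{na}(z),\qquad\frac{\partial\Phi_w(z)}{\partial a_j}=D\phi_i^{na}(z)\sum_{k=0}^n\nu_kK(ka). \tag{14}$$

Suppose that $w'$ gives the same function. The first formula, differentiated at $a=0$, gives $n=n'$. The second formula and Equation 12 give $\nu_k=\nu_k'$ for $k\ge1$. Finally $\nu_0=\nu_0'$, because $K(0)=X_j(z)\ne0$. ∎

Now let $L$ be non-nilpotent. If $(\operatorname{ad}X_i)^lX_j\ne0$ for some $i,j$ and every $l$, choose $z$ outside the zero sets of these fields and of $X_i$. By Equation 4, no derivative of $K$ vanishes at 0, so Lemma 3 applies.

If there is no such pair, Theorem 2 applies. Its messages are not identically equal when the step sizes agree, so they are not identically equal as functions of independent step sizes. In both cases full memory holds almost everywhere. ∎

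## Proof of Theorem 3

The nilpotent case follows from Theorem 1(a). Otherwise put $X_u=f+ug$.

Suppose first that, for some $u\in U$, all the fields $(\operatorname{ad}X_u)^lg$ are nonzero. Choose $z$ at which neither they nor $X_u$ vanish. Let $\phi^s$ be the flow of $X_u$, and put $K(s)=\int_0^s((\phi^\sigma)^*g)(z)\,d\sigma$. This is not a polynomial. At $u_1=u_2=u$, a word of length $N$ gives

$$\Phi_w(z)=\phi^{Na}(z),\qquad\frac{\partial\Phi_w(z)}{\partial u_2}=D\phi^{Na}(z)\sum_{k:\,w_k=2}\big[K(ka)-K((k-1)a)\big]. \tag{15}$$

The first formula determines $N$. If two words of length $N$ differ last at position $k$, then $K(ka)$ has coefficient $\pm1$ in the difference of their sums. By Equation 12, that difference is not identically zero. So the single symbols form a code with full memory.

If there is no such $u$, fix any $u_1\ne u_2$ in $U$. The fields $X_{u_1},X_{u_2}$ generate the same Lie algebra as $f,g$. Their difference is a multiple of $g$, so each is killed by a power of the adjoint operator of the other. Theorem 2 supplies a code whose messages are not identically equal at these levels. Analyticity in $(a,u_1,u_2,z)$ finishes the proof. ∎

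## Some Further Observations

**Stable units need no coding.** Suppose that the trajectory of $X_1$ from $z$ tends to an equilibrium $z^*$ whose Jacobian eigenvalues have negative real parts. Suppose also that $X_2(z^*)$, $X_1(z)$ and $X_2(z)$ are nonzero. Then $D\phi_1^s(z)$ decays exponentially, so the function in Equation 13 grows exponentially. By Lemma 3, all words in the two symbols are distinguished from this particular $z$, for almost all step sizes.

**A prescribed rest state can be primed.** By Nagano's theorem [13], any state $z_0$ lies on a connected immersed analytic submanifold $M_0$ that is invariant under the flows and has tangent spaces $L(z)$. By Krener's theorem [14], the states reached from $z_0$ by finitely many forward flows include an open subset of $M_0$. Apply Theorem 1 on $M_0$. Either the unit started at $z_0$ only counts, or one priming input, with its own durations, gives it full memory on a code for almost all step sizes.

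**Coding cannot be omitted in general.** There is a linear unit with two symbols and non-nilpotent $L$ in which two distinct words agree for all step sizes and initial states.

The construction uses a theorem of Dudík and Schulman [15]. For large $\ell$, there are distinct binary words $w,w'$, of a common length $N\le\exp(O(\log^2\ell))$, that have equal subsequence counts up to length $2\ell$.

For $0\le s\le t\le N$, let $I_v^w(s,t)$ be the volume of the set of times $s<t_1<\cdots<t_{|v|}<t$ with $w_{\lceil t_k\rceil}=v_k$ for all $k$. Then $I_v^w(0,N)$ is the coefficient of $x_{v_1}\cdots x_{v_{|v|}}$ in Equation 11.

Let $\mathcal W$ be the set of words of length $\ell$ with exactly $\lfloor\ell/2\rfloor$ symbols 1. Consider the conditions

$$\sum_{\beta\in\mathcal W}\lambda_\beta I_\beta^w(s,t)=\sum_{\beta\in\mathcal W}\lambda_\beta I_\beta^{w'}(s,t)=0\quad\text{for all }s\le t. \tag{16}$$

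Each volume is a polynomial of degree at most $\ell$ on each of at most $N^2$ cells. So there are at most $2N^2(\ell+1)^2$ linear equations in at least $2^\ell/(\ell+1)$ unknowns. For large $\ell$ there is a nonzero solution. Set $\lambda_\beta=0$ outside $\mathcal W$.

Take a state space with basis $e_v$, $|v|<\ell$, and let $X_i(z)=C_iz$, where

$$C_ie_v=\begin{cases}e_{vi},&|v|<\ell-1,\\ \lambda_{vi}\,e_\emptyset,&|v|=\ell-1.\end{cases}$$

Write $C_v=C_{v_{|v|}}\cdots C_{v_1}$ and $a^v=\prod_ka_{v_k}$. Each $C_i$ is nilpotent, since $\mathcal W$ contains no constant word. But $C_\beta e_\emptyset=\lambda_\beta e_\emptyset$ for $\beta\in\mathcal W$, so some product is not nilpotent. By Lie's theorem, $L$ is not even solvable.

Expanding the exponentials gives $\Phi_w=\sum_va^vI_v^w(0,N)\,C_v$. The terms with $|v|\le2\ell$ are the same for $w$ and $w'$. To evaluate a longer term on a basis vector $e_\delta$, write $v=\alpha\beta\gamma$ with $|\delta\alpha|=|\beta|=\ell$. Then

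$$C_ve_\delta=\lambda_{\delta\alpha}\lambda_\beta\,C_\gamma e_\emptyset .$$

Fix $\alpha$, $\gamma$ and their integration times. Since $a^\beta$ is constant on $\mathcal W$, the sum over $\beta$ vanishes by Equation 16. The same holds for $w'$. Hence $\Phi_w=\Phi_{w'}$.

## Effect of Step Size

The last assertion of Theorem 1(b) needs independent step sizes. Take $X_+=(1,e^x)$ and $X_-=(-1,0)$. No power of $\operatorname{ad}X_-$ kills $X_+$, so almost all pairs of step sizes give full memory without coding. With equal steps, the words $+--+$ and $-++-$ always agree.

A weaker gap does hold for equal steps. *If $L$ is not nilpotent, then for almost every common step size and initial state, $G(N)$ is at least the number of partitions of $N$.* Such a unit retains at least a constant times $\sqrt N$ bits. The argument is the enveloping algebra method of Grigorchuk [16].

Let $L_k\ne0$ be the span of the brackets of length $k$. Let $\mathcal U$ be the enveloping algebra of the graded Lie algebra $\bigoplus_k a^kL_k$, truncated above degree $N$. Substituting $aX_i$ for $x_i$ turns $\mathcal E_w$ into an element of $\mathcal U$. The Taylor series of $\Phi_w$ determines the logarithm of this element, and hence the element itself.

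Products of at most $N$ factors $e^{aX_i}-1$ span $\mathcal U$. So the elements $\mathcal E_w$ with $|w|\le N$ span it too, and there are at least $\dim\mathcal U$ distinct functions $(a,z)\mapsto\Phi_w(z)$ with $|w|\le N$. The Poincaré–Birkhoff–Witt theorem, with one element chosen in each degree, bounds this dimension below by the number of partitions of $N$.

## Application - Full Memory of the Hystery Unit

For the models of Equation 2, the conclusion holds from rest and for the actual output.

**Theorem 4:** *Let $S$ be positive and analytic on $\mathbb R$, and put $\Sigma(s)=\int_0^sS$. Suppose that*

$$\kappa(s)=S(s)+S(-s)\big(1-2e^{\Sigma(s)}\big) \tag{17}$$

*is not a polynomial. Then, for almost every $(a_+,a_-)$, distinct bipolar words drive the unit from $(0,0)$ to distinct outputs $y$. This applies to the hystery unit whenever $H_c\ne0$, and to the exponential gate $S(x)=e^{x-H_c}$ for every $H_c$.*

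*Proof.* Along the rising curve from rest, $1-y=e^{-\Sigma(s)}$. The flow multiplies vertical vectors by the same factor. Since

$$X_++X_-=\big(0,\ (1-y)S(x)-(1+y)S(-x)\big),$$

Equation 13 gives $K(s)=-X_+(0,0)+(0,\kappa(s))$. By Lemma 3, distinct words give distinct state functions of $(a_+,a_-)$.

A word with $n_+$ rises and $n_-$ falls has $x=n_+a_+-n_-a_-$, and the linear term of its output is $S(0)x$. Words with different counts therefore have different output functions. Words with equal counts have the same $x$, so their state functions must differ in $y$.

For the hystery unit, put $\eta=e^{-2H_c}$. Then $e^{\Sigma(s)}=(1+\eta e^{2s})/(1+\eta)$ and $S(-s)=2\eta/(e^{2s}+\eta)$. Hence

$$\kappa(0)=0,\qquad\lim_{s\to\infty}\kappa(s)=\frac{2(1-\eta)(1+2\eta)}{1+\eta}. \tag{18}$$

When $H_c\ne0$, this limit is finite and nonzero, so $\kappa$ is not a polynomial. For the exponential gate, $\kappa$ tends to $-\infty$ faster than any polynomial. ∎

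The condition on $H_c$ is necessary for the hystery unit. At $H_c=0$, the unit started from rest stays on the curve $y=\tanh x$.

## Concluding Remarks

For analytic stepped units with generic step sizes and initial state, one algebraic property decides the amount of exact memory. A nilpotent unit counts subsequences and retains O(log N) bits. Every other unit retains all messages written in a suitable two-word code. Clocked units with affine input and generic levels obey the same alternative. The sensitivity to order observed in [1] thus yields full memory on a code exactly when it persists through brackets of every length.

The results concern exact states, and give no bound on the precision needed to read a message. They also do not decide prescribed step sizes. In particular, Theorem 4 does not settle the conjecture of [1] in its original form, where the two step sizes are equal. For equal steps, the gap proved here lies between log N and √N bits, except under the hypothesis of Theorem 2. Whether every non-nilpotent unit has a full memory code with a single generic step size is left open.
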